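# The Competitive Complexity Ratio for Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

*Abstract* — **An expert who is told bounds on the coefficients of a regression can code the data with finite regret. We study the cost of doing without such bounds when the design has full column rank $p$ and the errors have a known log-concave joint density, which may be dependent, skewed or discontinuous. Against coefficient boxes that contain the origin, we determine the worst-case cost to within a constant factor and one bit. For independent, identically distributed errors with a positive log-concave density whose score is Lipschitz up to an additive constant, the competitive complexity ratio is bounded over all sample sizes, dimensions and full-rank designs. We also show that every such regression with log-concave errors has the same parametric complexities as an explicit Gaussian model, to within $O(p)$ nats, simultaneously for all parameter sets.**

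## I. INTRODUCTION

The minimax code for a parametric model exists only when the model's parametric complexity is finite. In regression this requires bounds on the coefficients, and the data do not say which bounds to use. Stine and Foster [15] proposed to judge a code against experts who are given such bounds, each in the form of intervals containing zero. They showed that one code has at most about 3.27 times the regret of the best expert. Their argument integrates a scalar normal likelihood and multiplies the result over independent coordinates. It needs Gaussian errors and an orthogonal design.

This leaves open whether side information is cheap in general or only in that model. With Laplace, logistic or uniform errors, the likelihood generally has no $p$-dimensional sufficient statistic and does not factor over the coefficients. The Fisher information need not exist, and the shape of the likelihood changes with the residuals.

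We answer the question for every regression with a full-rank design and a known log-concave error density. For each $c>1$, some code has regret at most
$$
c\times(\text{regret of the best expert})+p\log\Big(1+\frac{2e}{c-1}\Big).
$$
The bound does not involve the sample size, the design or the error law. More precisely, one code exceeds the code length of every expert of complexity $t$ by little more than $\log Q_p(2et)$, where
$$
Q_p(x)=\sum_{k=0}^p\binom pk\frac{x^k}{k!}.
$$
Uniform errors force an excess of $\log Q_p(2t)$. If the errors are only assumed unimodal, no bound in terms of $p$ and $t$ exists.

Two further results follow from the same methods. The additive term can be removed for a class of independent errors that includes the Laplace, logistic and Huber laws, so the ratio of [15] is bounded over all full-rank designs. For arbitrary experts, every log-concave regression can be replaced by a Gaussian location model at a cost of $O(p)$ nats.

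Section II sets up the problem and reviews earlier work. Section III evaluates the complexity of a box, and Section IV constructs the code and gives lower bounds. Section V removes the additive term, and Section VI treats general experts.

## II. COMPLEXITY AND SIDE INFORMATION

By a *log-concave regression* we mean the model $Y=X\beta+\varepsilon$, where $X$ is $n\times p$ of rank $p\ge1$ and $\varepsilon$ has a known log-concave density $f$ on $\mathbf R^n$. We take $f$ upper semicontinuous. Such a density is bounded by $Ae^{-a|y|}$ for some $a,A>0$, and it and its marginals have finite entropy. Logarithms are natural, and $|D|$ denotes the volume of a set $D$.

Write $P_\beta(y)=f(y-X\beta)$, $P_A=\sup_{\beta\in A}P_\beta$ and $\hat P=P_{\mathbf R^p}$. A code is a density $q$, with length $L(y,q)=-\log q(y)$. An expert who knows that $\beta\in A$ uses the normalized maximum likelihood density [14], whose length is
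$$
L(y,A)=\log C(A)-\log P_A(y),\qquad C(A)=\int P_A(y)\,dy .
$$
We call $\log C(A)$ the complexity of $A$. It is the unconditional parametric complexity of [15].

Let $\mathcal E_0$ be the collection of boxes $\prod_j[a_j,a_j']$ with $a_j\le0\le a_j'$. Let $B_\beta$ be the smallest such box containing $\beta$, and put $t(\beta)=\log C(B_\beta)$. Where $\hat P(y)>0$, the regrets of a code and of the best expert are
$$
R(y,q)=\log\frac{\hat P(y)}{q(y)},\qquad
R^*(y)=\inf_{B\in\mathcal E_0}L(y,B)+\log\hat P(y)
=\inf_\beta\Big\{t(\beta)+\log\frac{\hat P(y)}{P_\beta(y)}\Big\}. \tag{1}
$$
The optimal competitive complexity ratio $\rho(X,f)$ is the infimum of those $c$ for which some code has $R(y,q)\le cR^*(y)$ for all such $y$.

Our codes normalize a weighted maximum likelihood, as in the "luckiness" codes described in [7]. The normalizing constant is
$$
Z(w)=\int\sup_\beta\,P_\beta(y)\,w(\beta)\,dy .
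$$

Earlier evaluations of complexity do not give the uniformity needed here. The formulas of Rissanen [12] and of Clarke and Barron [5] are asymptotic and concern a fixed regular model. Mourtada [10] gives finite-sample results for Gaussian errors, where $C(A)$ for convex $A$ is a sum of intrinsic volumes. Convex geometry supplies Gaussian comparisons for log-concave functions [3], [9], but their errors are proportional to the dimension of the sample space, which here is $n$. We need errors proportional to the number of coefficients in use.

A change of coordinates absorbs the design. Complete $X$ to an invertible matrix $[X\ X']$ and write $y=Xu+X'v$. The model becomes $F(u-\beta,v)$, where $F$ is the log-concave density of the transformed error $(U,V)$. Complexities and regrets are unchanged.

We will use the Prékopa–Leindler inequality [11]. If $0<\lambda<1$ and nonnegative measurable functions satisfy
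$$
g(\lambda v_1+(1-\lambda)v_2)\ge g_1(v_1)^\lambda g_2(v_2)^{1-\lambda}
$$
for all $v_1,v_2$, then $\int g\ge(\int g_1)^\lambda(\int g_2)^{1-\lambda}$. In particular, marginals of log-concave functions are log-concave.

## III. THE COMPLEXITY OF A BOX

We begin by comparing an integrated maximum likelihood with a conditional entropy. For this calculation, let $(U,V)$ have any log-concave density $F$ on $\mathbf R^k\times\mathbf R^d$. Let $F_V$ be the density of $V$, and put
$$
M(v)=\sup_uF(u,v),\qquad m=\int M(v)\,dv .
$$
(An integral over no variables is just the value of its integrand.) Jensen's inequality gives
$$
m\ge \mathbb E\,\frac{M(V)}{F_V(V)}\ge \mathbb E\,F(U|V)\ge e^{-h(U|V)} .
$$

For a bound in the other direction, fix $0<\lambda<1$ and let
$$
N(v)=\Big(\int F(u,v)^{1-\lambda}du\Big)^{1/(1-\lambda)}.
$$
If $v=\lambda v_1+(1-\lambda)v_2$, then for every $u_1$,
$$
F_V(v)=(1-\lambda)^k\int F(\lambda u_1+(1-\lambda)u,\,v)\,du
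\ge(1-\lambda)^kF(u_1,v_1)^\lambda N(v_2)^{1-\lambda}.
$$
Maximizing over $u_1$ and applying Prékopa–Leindler yields
$$
1\ge(1-\lambda)^k\,m^\lambda\Big(\int N\Big)^{1-\lambda}. \tag{2}
$$
By Jensen's inequality again,
$$
\int N=\mathbb E\Big[\mathbb E\big(F(U|V)^{-\lambda}\,\big|\,V\big)^{1/(1-\lambda)}\Big]\ge e^{\lambda h(U|V)/(1-\lambda)} .
$$
Thus $\log m+h(U|V)\le-(k/\lambda)\log(1-\lambda)$. Letting $\lambda\to0$ proves

**Lemma 1** *If $(U,V)$ has a log-concave density $F$ and $U\in\mathbf R^k$, then, whatever the dimension of $V$,*
$$
e^{-h(U|V)}\le\int\sup_uF(u,v)\,dv\le e^{k-h(U|V)} .
$$

When $V$ is absent, this is the inequality of Bobkov and Madiman [3].

The lemma has an immediate consequence for coding. For a convex body $D\subset\mathbf R^p$, apply it to the log-concave density $P_\beta(y)1_D(\beta)/|D|$ of $(\beta,Y)$. Here $m=C(D)/|D|$ and $h(\beta|Y)=\log|D|-I(\beta;Y)$.

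**Corollary 1** *In a log-concave regression, if $\beta$ is uniform on a convex body $D$, then*
$$
I(\beta;Y)\le\log C(D)\le I(\beta;Y)+p .
$$

So minimax regret exceeds the Bayes redundancy of the uniform prior by at most one nat per coefficient, at every sample size. Independent exponential errors with $X=I$ approach the upper bound as $D$ runs through large cubes.

For later use, put
$$
H(\beta)=\int\sqrt{P_0(y)P_\beta(y)}\,dy .
$$
Taking $\lambda=1/2$ in (2) for the same joint density gives
$$
C(D)\cdot\frac1{|D|^2}\int_D\int_DH(\beta-\beta')\,d\beta\,d\beta'\le4^p. \tag{3}
$$

We now return to the regression error $(U,V)$ and evaluate a box. For $S\subset\{1,\dots,p\}$, define
$$
m(S)=\int\sup_{u_S}F(u,v)\,du_{S^c}\,dv,\qquad h_S=h(U_S\,|\,U_{S^c},V),
$$
with $m(\emptyset)=1$ and $h_\emptyset=0$.

The set where $\sup_{\beta\in B}F(u-\beta,v)\ge s$ is the sum of the compact convex set $\{F\ge s\}$ and $B\times\{0\}$. Adding a coordinate segment of length $b_j$ to a convex set increases its volume by $b_j$ times the volume of its projection along that coordinate. Adding the sides of $B$ one at a time and integrating over $s$ shows that a box with side lengths $b$ has
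$$
C(B)=C(b):=\sum_Sm(S)\prod_{j\in S}b_j. \tag{4}
$$
The function $\sup_{0\le\beta\le b}F(u-\beta,v)$ is jointly log-concave in $(b,u,v)$, so $\log C(b)$ is concave. The same argument is used for the Wills functional in [1].

The polynomial (4) need not factor, but it dominates one that does. Fix $S$, and for $j\in S$ put
$$
r_j=\exp\big\{-h\big(U_j\,\big|\,(U_i)_{i\in S,\,i<j},\,U_{S^c},V\big)\big\}.
$$
The chain rule gives $\prod_{j\in S}r_j=e^{-h_S}$. For $T\subset S$, expand $h_T$ in the same order. Each term conditions on at least the variables that appear in $r_j$. Hence, by Lemma 1,
$$
m(T)\ge e^{-h_T}\ge\prod_{j\in T}r_j .
$$
This use of the chain rule is familiar from Shearer's inequality, and the conclusion resembles the box theorem of Bollobás and Thomason [4]. Combining it with (4) and the upper bound in Lemma 1 gives

**Lemma 2** *In a log-concave regression, $\log C(b)$ is smooth and concave on $[0,\infty)^p$. For each $S$ there are $r_j>0$ such that*
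$$
C(b)\ge\prod_{j\in S}(1+r_jb_j),\qquad \prod_{j\in S}r_j=e^{-h_S}\ge e^{-|S|}m(S).
$$

## IV. THE COST OF NOT KNOWING THE BOX

To bound $Z(w)$, we sort the data by the signs of the penalized estimate. Let $\mathbf R^S$ denote the coordinate subspace indexed by $S$. Call a weight $w=e^{-\nu}$ *admissible* if

* $\nu$ is nonnegative and continuous,
* $\nu$ is smooth and concave on each open orthant of each $\mathbf R^S$, and
* every integral $\int_{\mathbf R^S}w$ is finite.

We work with one residual $v$ at a time, so consider
$$
\int_{\mathbf R^p}\sup_\beta g(u-\beta)w(\beta)\,du,
$$
where $g=e^{-\Phi}$ and $\Phi$ is convex and grows at least linearly. Suppose first that $\Phi$ is smooth with positive definite Hessian. For every $u$, the function $\Phi(u-\beta)+\nu(\beta)$ attains its minimum.

Fix a nonempty $S$ and an open orthant $O$ of $\mathbf R^S$. Let $\Omega$ be the set of $u$ having a minimizer in $O$. This set is $\sigma$-compact, because the pairs $(u,\text{minimizer})$ form a closed set.

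Now fix $u_{S^c}=z$ and write $\Phi_z=\Phi(\cdot,z)$. If $\beta\in O$ is a minimizer for $u=(x,z)$, then, with derivatives taken in $\mathbf R^S$,
$$
\nabla\Phi_z(x-\beta)=\nabla\nu(\beta),\qquad
0\preceq\nabla^2\Phi_z(x-\beta)+\nabla^2\nu(\beta)\preceq\nabla^2\Phi_z(x-\beta). \tag{5}
$$
The last inequality is the concavity of $\nu$. Since $\nabla\Phi_z$ is a diffeomorphism onto an open set, the minimizer determines the data:
$$
x=\Gamma(\beta):=\beta+(\nabla\Phi_z)^{-1}(\nabla\nu(\beta)).
$$
The derivative of $\Gamma$ is $(\nabla^2\Phi_z)^{-1}(\nabla^2\Phi_z+\nabla^2\nu)$. By (5), its determinant lies in $[0,1]$ at every minimizer.

The integrand at $x=\Gamma(\beta)$ is at most $w(\beta)\sup g(\cdot,z)$. The area formula therefore bounds the integral over the $z$-section of $\Omega$ by
$$
\sup g(\cdot,z)\int_Ow .
$$
The data whose minimizer is zero contribute at most $w(0)\int g$. Integrating over $z$ and summing over orthants gives
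$$
\int\sup_\beta g(u-\beta)w(\beta)\,du\le\sum_S\Big(\int\sup_{u_S}g\,du_{S^c}\Big)\int_{\mathbf R^S}w. \tag{6}
$$

Smoothness can be removed. Let $g\not\equiv0$ be upper semicontinuous and log-concave, with $g\le Ae^{-a|u|}$. Then $\Phi=\sup_i\alpha_i$ for a sequence of affine functions, of which we may take the first $2p$ to be $\pm au_j-\log A$. For $N\ge2p$, put
$$
\Phi_N=\frac1N\log\Big(\frac1N\sum_{i\le N}e^{N\alpha_i}\Big).
$$
This function is smooth. Its Hessian is positive definite because the slopes of the $\alpha_i$ affinely span $\mathbf R^p$. Also,
$$
\max_{i\le N}\alpha_i-\frac{\log N}{N}\le\Phi_N\le\Phi .
$$
The sublevel sets of $\max_{i\le N}\alpha_i$ are compact and nested, so $\inf_{u_S}\Phi_N\to\inf_{u_S}\Phi$ pointwise. Apply (6) to $e^{-\Phi_N}\ge g$ and use dominated convergence on the right. This proves (6) for $g$.

**Lemma 3** *Inequality (6) holds for every admissible $w$ and every upper semicontinuous log-concave $g$ with exponential decay. In particular, taking $g=F(\cdot,v)$ and integrating over $v$,*
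$$
Z(w)\le\sum_Sm(S)\int_{\mathbf R^S}w .
$$

We now penalize each $\beta$ by the complexity of its own box. Take $w(\beta)=e^{-G(t(\beta))}$, where $G\ge0$ is smooth, increasing and concave. For $|S|=k\ge1$, Lemma 2 and the substitution $s_j=\log(1+r_j|\beta_j|)$ give
$$
\int_{\mathbf R^S}w\le2^ke^{h_S}\int_0^\infty e^{s-G(s)}\frac{s^{k-1}}{(k-1)!}\,ds. \tag{7}
$$
When these integrals are finite, $w$ is admissible by Lemma 2. Since $m(S)e^{h_S}\le e^k$, Lemma 3 gives
$$
Z(w)\le e^{-G(0)}+\int_0^\infty e^{s-G(s)}\,\frac{d}{ds}Q_p(2es)\,ds. \tag{8}
$$
Neither $X$ nor $f$ appears on the right.

Let $q=\sup_\beta P_\beta w(\beta)/Z(w)$. If $B\in\mathcal E_0$ has complexity $t$ and $\beta\in B$, then $B_\beta\subset B$, so $t(\beta)\le t$. It follows that
$$
L(y,q)\le L(y,B)+G(t)-t+\log Z(w). \tag{9}
$$

Two choices of $G$ are useful. For $G(s)=cs$ with $c>1$, the right side of (8) equals $(1+2e/(c-1))^p$. Because $\log(\hat P/P_B)\ge0$, (9) then bounds the regret of $q$ by $c$ times that of $B$, plus $\log Z(w)$.

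For the second choice, let $\ell(s)=\log Q_p(2es)$. The polynomial $Q_p(-x)$ is the Laguerre polynomial, whose zeros are real and positive, so $\ell$ is concave. With
$$
G(s)=s+\ell(s)+2\log(1+\ell(s)),
$$
the right side of (8) equals $1+\int_0^\infty\ell'(1+\ell)^{-2}ds=2$. We have proved

**Theorem 1** *In every log-concave regression of rank $p$, the following hold.*

*(a) There is a code $q$ such that, for all $y$ and all $B\in\mathcal E_0$,*
$$
L(y,q)\le L(y,B)+\ell+2\log(1+\ell)+\log2,\qquad \ell=\log Q_p\big(2e\log C(B)\big).
$$

*(b) For each $c>1$ there is a code $q_c$ such that, for all $y$ with $\hat P(y)>0$,*
$$
R(y,q_c)\le c\,R^*(y)+p\log\Big(1+\frac{2e}{c-1}\Big).
$$

Only the inclusion $B_\beta\subset B$ was used in (9). The same codes therefore compete with all compact sets that are closed under shrinking coordinates toward zero, such as weighted $\ell_r$ balls.

To see the size of the bound, use $x^k/k!\le e^{\lambda x}\lambda^{-k}$, which gives $\log Q_p(x)\le\lambda x+p\log(1+1/\lambda)$. The choices $\lambda=\sqrt{p/x}$ and $\lambda=p/x$ show that, for an expert of complexity $t$,
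$$
\ell\le\min\big\{\sqrt{8e\,pt},\ \ p+p\log(1+2et/p)\big\}.
$$

We turn to lower bounds. For a nondecreasing function $\Delta$, say that a code has *cost* $\Delta$ against a collection of experts if
$$
L(y,q)\le L(y,A)+\Delta(\log C(A))
$$
for every $y$ and every $A$ in the collection. Against $\mathcal E_0$, this requires
$$
q(y)\ge P_\beta(y)\,e^{-t(\beta)-\Delta(t(\beta))}\quad\text{for all }y,\beta. \tag{10}
$$

First let $X=I$, with errors uniform on $[-\frac12,\frac12]^p$. Then $t(\beta)=\sum_j\log(1+|\beta_j|)$. In (10) take $\beta_j=\operatorname{sign}(y_j)(|y_j|-\frac12)_+$, for which $P_\beta(y)=1$. Integrating over those $y$ with $t(\beta)\le t$ gives
$$
1\ge e^{-\Delta(t)}\sum_k\binom pk\frac{(2t)^k}{k!}=e^{-\Delta(t)}Q_p(2t).
$$

Next take any log-concave regression. For each $v$, choose $\beta$ in (10) to be $u$ minus a fixed mode of $F(\cdot,v)$. Integrating over $u$ and then $v$ shows that
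$$
\int e^{-t(\beta)-\Delta(t(\beta))}\,d\beta<\infty .
$$
By (4), $t(\beta)\le a+\sum_j\log(1+|\beta_j|)$ with $a=\log\max_Sm(S)$. The substitution used in (7) then gives $\int_0^\infty s^{p-1}e^{-\Delta(s+a)}ds<\infty$.

Finally, drop log-concavity. Let $p=2$, $X=I$ and $D=[-\frac12,\frac12]^2$. For $0<\eta<1$, consider the symmetric unimodal density $f=(1-\eta)1_D+\eta^{-1}1_{\eta D}$. Its level sets are squares, so
$$
C(b)=(1-\eta)(1+b_1)(1+b_2)+\eta^{-1}(\eta+b_1)(\eta+b_2).
$$
This is at most 7 on the set $\{b\in[0,1]^2:b_1b_2\le\eta\}$, whose area exceeds $\eta\log(1/\eta)$. Taking $\beta=y$ in (10) on that set gives $7e^{\Delta(\log7)}\ge\log(1/\eta)$.

**Theorem 2** *Suppose a code has nondecreasing cost $\Delta$ against $\mathcal E_0$.*

*(a) For independent uniform errors and $X=I$, we have $\Delta(t)\ge\log Q_p(2t)$ for all $t\ge0$.*

*(b) In every log-concave regression, $\int_1^\infty t^{p-1}e^{-\Delta(t)}dt<\infty$.*

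*(c) Already for $p=2$, no finite $\Delta$ serves for all symmetric error densities with convex level sets.*

Concavity gives $\log Q_p(2et)\le e\log Q_p(2t)$, and clearly $\log Q_p(2et)\le p+\log Q_p(2t)$. Theorems 1(a) and 2(a) thus determine the worst-case cost, for all $p$ and $t$, to within a constant factor and one bit.

For fixed $p$ and large $t$, the cost in Theorem 1(a) is $p\log t+2\log\log t+O(1)$. Theorem 2(b) rules out $p\log t+O(1)$ in every individual model.

## V. BOUNDED COMPETITIVE RATIOS

The additive term in Theorem 1(b) cannot always be dropped. With uniform errors and $X=I$, we have $R^*=0$ throughout the support of $P_0$. A code with a finite ratio would have to put all its mass there, so $\rho=\infty$.

When the likelihood is peaked, the maximum likelihood fit gains order $p$ over the true parameter, and this gain can pay for the additive term. Suppose that the errors are independent with common density $e^{-\phi}$. Assume that $\phi$ is finite and convex on $\mathbf R$, and that its right derivative $\psi$ satisfies
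$$
|\psi(x)-\psi(x')|\le\kappa(1+|x-x'|)\quad\text{for all }x,x'. \tag{11}
$$
This covers the Gaussian, Laplace, asymmetric Laplace, logistic and Huber laws. All constants in this section depend only on $\phi$.

Our first goal is to bound $\mathbb Ee^{-\Lambda(\varepsilon)}$, where $\Lambda=\log(\hat P/f)\ge0$. For a single error, write
$$
W=\phi(\varepsilon_1-\lambda)-\phi(\varepsilon_1)=-\lambda\psi(\varepsilon_1)+D_\lambda,
\qquad D_\lambda=\int_0^\lambda\{\psi(\varepsilon_1)-\psi(\varepsilon_1-r)\}\,dr .
$$
By (11), $0\le D_\lambda\le\kappa(|\lambda|+\lambda^2/2)$. Since $\mathbb Ee^{-W}=1$, we get $\mathbb Ee^{\lambda\psi}\le e^{\kappa(|\lambda|+\lambda^2/2)}$. Also $\mathbb E\psi=0$, so a Taylor expansion for $|\lambda|\le1$ gives a constant $\tau$ with
$$
\mathbb Ee^{\lambda\psi(\varepsilon_1)}\le e^{\tau\lambda^2/2}\quad\text{for all }\lambda. \tag{12}
$$

Let $\mu$ be the median of the errors, let $\omega_i=\operatorname{sign}(\varepsilon_i-\mu)$, and put $\gamma=2e^{-\phi(\mu)}$. Then $\mathbb E(\psi(\varepsilon_1)|\omega_1)=\gamma\omega_1$. We claim that for some $A_1$,
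$$
\mathbb E(e^W|\omega_1)\le\exp(-\gamma\omega_1\lambda+A_1\lambda^2)\quad\text{for all }\lambda. \tag{13}
$$
For $|\lambda|\ge1$, the left side is at most $2e^{(\tau/2+2\kappa)\lambda^2}$, which suffices.

For $|\lambda|\le1$, use $e^W\le1+W+W^2e^{|W|}$ and $|W|\le|\lambda|(|\psi|+2\kappa)$. These give
$$
\mathbb E(e^W|\omega_1)\le1-\gamma\omega_1\lambda+2\,\mathbb ED_\lambda+O(\lambda^2).
$$
The function $\mathbb E\psi(\varepsilon_1-r)=\int\psi(x)e^{-\phi(x+r)}dx$ is Lipschitz on $|r|\le1$, with constant $\mathbb E\{|\psi|(|\psi|+2\kappa)\}$. Hence $\mathbb ED_\lambda=O(\lambda^2)$, and (13) follows.

Let $\Pi$ be the orthogonal projection onto the column space of $X$. Shifting $\varepsilon$ by the vector $(\gamma/2A_1)\Pi\omega$ gives a lower bound for $\Lambda$. The errors are independent given $\omega$, so (13) yields
$$
\mathbb E(e^{-\Lambda}|\omega)\le e^{-\delta|\Pi\omega|^2},\qquad\delta=\min\{\gamma^2/(4A_1),\,1/20\}.
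$$

We average over $\omega$ by the decoupling argument used for the Hanson–Wright inequality [13]. Let $T$ be a uniformly random subset of $\{1,\dots,n\}$, and let $\omega_T$ be $\omega$ set to zero off $T$. Then
$$
|\Pi\omega|^2=p+4\,\mathbb E_T\,\omega_{T^c}^\top\Pi\,\omega_T .
$$
Apply Jensen's inequality in $T$, and integrate out $\omega_{T^c}$ using $\cosh x\le e^{x^2/2}$. With $g$ a standard normal vector, this gives
$$
\mathbb Ee^{-\Lambda}\le e^{-\delta p}\,\mathbb Ee^{8\delta^2|\Pi\omega_T|^2}
=e^{-\delta p}\,\mathbb Ee^{4\delta\,g^\top\Pi\omega_T}
\le e^{-\delta p}\,\mathbb Ee^{8\delta^2|\Pi g|^2}=\theta^p, \tag{14}
$$
where $\theta=e^{-\delta}(1-16\delta^2)^{-1/2}<1$.

We now insert this gain into Lemma 3. Put $\tilde f=fe^{-\Lambda/2}=f^{3/2}\hat P^{-1/2}$. By (1), for $c\ge3/2$,
$$
\hat P(y)e^{-cR^*(y)}\le\sup_\beta\tilde f(y-X\beta)\,e^{-ct(\beta)} .
$$
Since $\hat P$ depends only on $v$, the function $\tilde f$ is log-concave in $u$ for each $v$. Define $\tilde m(S)$ from $\tilde f$ as $m(S)$ was defined from $f$. Then (6) and (7) give
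$$
\int\hat Pe^{-cR^*}\le\sum_S\tilde m(S)\,e^{h_S}\Big(\frac2{c-1}\Big)^{|S|}. \tag{15}
$$

It remains to bound $\tilde m(S)e^{h_S}$ when $|S|=k\ge1$. Let the columns of $O$ be an orthonormal basis for the span of the columns of $X$ indexed by $S$. Write $\varepsilon=O\xi+\zeta$ with $\xi=O^\top\varepsilon$. The Jacobians in the two factors cancel, so
$$
\tilde m(S)e^{h_S}=e^{h(\xi|\zeta)}\int\sup_\xi\tilde f(O\xi+\zeta)\,d\zeta .
$$
If $\sigma^2$ is the error variance, then $e^{h(\xi|\zeta)}\le(2\pi e\sigma^2)^{k/2}$.

Let $g_\zeta$ be the conditional density of $\xi$, and let $M_\zeta$ be its maximum. With the mode placed at zero, log-concavity gives $g_\zeta(2x/3)^{3/2}\ge M_\zeta^{1/2}g_\zeta(x)$. Thus $\int g_\zeta^{3/2}\ge(2/3)^kM_\zeta^{1/2}$. For fixed $\zeta$, the function $\tilde f$ is proportional to $g_\zeta^{3/2}$. Hence, by Cauchy–Schwarz and (14),
$$
\int\sup_\xi\tilde f\,d\zeta\le(3/2)^k\,\mathbb E\big(M_\zeta e^{-\Lambda/2}\big)\le(3/2)^k\,(\mathbb EM_\zeta^2)^{1/2}\,\theta^{p/2}.
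$$

Stam's inequality [6] states that a density $g$ on $\mathbf R^k$ with finite Fisher information satisfies
$$
e^{2h(g)/k}\int|\nabla\log g|^2g\ge2\pi ek .
$$
Lemma 1 gives $M_\zeta\le e^{k-h(g_\zeta)}$. Here $\nabla\log g_\zeta=-O^\top\psi(\varepsilon)$, with $\psi$ applied to each coordinate. Using $e<2\pi$, Jensen's inequality and $(x/k)^k\le e^x$, we obtain
$$
\mathbb EM_\zeta^2\le\mathbb E\Big(\frac{|O^\top\psi(\varepsilon)|^2}{k}\Big)^k
\le(4\tau)^k\,\mathbb Ee^{|O^\top\psi(\varepsilon)|^2/(4\tau)}\le(4\sqrt2\,\tau)^k .
$$
The last step uses (12) and the same normal linearization as (14).

Altogether $\tilde m(S)e^{h_S}\le A_2^{|S|}\theta^{p/2}$ for a constant $A_2$. This also holds for $S=\emptyset$, where $\tilde m=\mathbb Ee^{-\Lambda/2}$. The right side of (15) is therefore at most
$$
\Big\{\sqrt\theta\,\Big(1+\frac{2A_2}{c-1}\Big)\Big\}^p,
$$
which is at most one for a sufficiently large $c=c(\phi)$. Normalizing $\hat Pe^{-cR^*}$ then gives a code with regret at most $cR^*$.

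**Theorem 3** *Let the errors be independent with common density $e^{-\phi}$, where $\phi$ is finite, convex and satisfies (11). There is a finite $c(\phi)$ such that*
$$
\rho(X,f)\le c(\phi)
$$
*for all $n\ge p\ge1$ and all $n\times p$ designs $X$ of rank $p$.*

## VI. GENERAL EXPERTS

We return to an arbitrary log-concave regression and allow experts of any shape. The aim is to find one Gaussian model that has nearly the same $Z(w)$ for every weight $w:\mathbf R^p\to[0,1]$. If its integrand is not measurable, $Z(w)$ is read as an outer integral.

We measure distance by the Hellinger affinity $H$, an idea that goes back to Le Cam and Birgé. The function $H$ is even, continuous and log-concave. It equals one at zero and vanishes at infinity. Let $\Sigma$ be the covariance matrix of the density $H/\int H$, and define
$$
J=4\Sigma^{-1}. \tag{16}
$$
For $N(0,\sigma^2I)$ errors, $J$ is the Fisher information $X^\top X/\sigma^2$. Unlike the Fisher information, it always exists.

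Let $K=\{H>e^{-p}\}$. This is a bounded, open, symmetric convex set; write $\|\cdot\|$ for its norm. Log-concavity gives
$$
H(\beta)\le e^{-p\|\beta\|}\quad\text{for }\|\beta\|\ge1. \tag{17}
$$
For any bounded, open, symmetric convex set $D$, put
$$
N_D(w)=\frac1{|D|}\int\sup_{x+D}w\;dx .
$$
If $D\subset D'$ are two such sets, the usual volume argument covers $D'$ by at most $3^p|D'|/|D|$ translates of $D$. Therefore
$$
3^{-p}N_{D'}(w)\le N_D(w)\le\frac{|D'|}{|D|}N_{D'}(w). \tag{18}
$$

We first show that $Z(w)$ is comparable to $N_K(w)$. With $D=K/2$, inequality (3) gives $C(D)\le(4e)^p$. Every $\beta$ lies in $x+D$ for a set of $x$ of volume $|D|$, so
$$
\sup_\beta P_\beta(y)w(\beta)\le\frac1{|D|}\int P_{x+D}(y)\,\sup_{x+D}w\;dx .
$$
Integrating over $y$ and using (18) yields $Z(w)\le(8e)^pN_K(w)$.

For the reverse bound, take a maximal set of points $x_i$ at mutual distance at least one. The sets $x_i+K$ cover $\mathbf R^p$. Choose $\beta_i\in x_i+2K$ at which $w_i=w(\beta_i)$ is at least half the supremum of $w$ there. Then $N_K(w)\le2\sum_iw_i$.

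At most $17^p$ of the points $x_j$ lie within distance 8 of any $x_i$. We can therefore split the indices into $17^p$ classes, within each of which the $\beta_i$ are more than 4 apart. Within a class, at most $(2r+3)^p$ of these points lie within distance $4(r+1)$ of $\beta_i$. By (17),
$$
\sum_{j\ne i}H(\beta_i-\beta_j)\le\sum_{r\ge1}\big((2r+3)e^{-4r}\big)^p<1 .
$$
For a finite subset of a class, integrate the inequality
$$
\max_ia_i\ge\sum_ia_i-\sum_{i<j}\sqrt{a_ia_j},\qquad a_i=w_iP_{\beta_i}(y).
$$
Since $\sqrt{w_iw_j}\le(w_i+w_j)/2$, this shows that $Z(w)$ is at least half the total weight of the subset. Exhausting each class and summing over classes gives
$$
\frac{N_K(w)}{4\cdot17^p}\le Z(w)\le(8e)^pN_K(w). \tag{19}
$$

The same bounds apply to the Gaussian location model $N(\beta,J^{-1})$ on $\mathbf R^p$. Its affinity is $\exp(-\beta^\top\Sigma^{-1}\beta/2)$, so the role of $K$ is played by
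$$
E=\{\beta:\beta^\top\Sigma^{-1}\beta<2p\}.
$$
It remains to compare $K$ with $E$. Under the density $H/\int H$, Markov's inequality gives $E$ probability at least $1/2$. Also $|K|\le e^p\int H$, and by (17),
$$
\int_{\|\beta\|\ge8}H\le|K|\int_8^\infty p\,r^{p-1}e^{-pr}\,dr\le2e^{-4p}|K|\le\frac1{10}\int H .
$$
Since $H\le1$, the set $D=E\cap8K$ has volume at least $\frac13\int H$.

We now use the slicing theorem of Klartag and Lehec [8], in the equivalent form for even densities due to Ball [2]. It provides a universal $L_0$ such that every even log-concave density $g$ on $\mathbf R^p$ with covariance $\Sigma$ satisfies $g(0)\sqrt{\det\Sigma}\le L_0^p$. Hence
$$
|E|\le(4\pi e)^{p/2}\sqrt{\det\Sigma}\le(4\pi e)^{p/2}L_0^p\int H .
$$
All four sets in the chain $K\subset8K\supset D\subset E$ thus have volumes within a factor $e^{O(p)}$ of one another. Applying (18) along the chain, and (19) at its two ends, proves

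**Theorem 4** *There is a universal constant $\kappa_0$ with the following property. For a log-concave regression of rank $p$, define $J$ by (16), and let $Z_J$ and $C_J$ refer to the model $N(\beta,J^{-1})$. Then for every $w:\mathbf R^p\to[0,1]$,*
$$
e^{-\kappa_0p}Z_J(w)\le Z(w)\le e^{\kappa_0p}Z_J(w).
$$
*In particular, $|\log C(A)-\log C_J(A)|\le\kappa_0p$ for every nonempty compact $A$.*

The replacement of $K$ by an ellipsoid is Milman's $M$-ellipsoid idea. When $n=p$, the existence of some such $J$ is close to its functional version in [9]. Inequality (3) is what keeps the error from growing with $n$.

One consequence is a finite-sample form of Rissanen's formula. If a convex body $A$ contains a translate of $E$, then $|A|\le|A+E|\le2^p|A|$. Since $N_E(1_A)=|A+E|/|E|$,
$$
\log C(A)=\log|A|+\tfrac12\log\det J+O(p),
$$
with a universal implied constant and no smoothness assumption.

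Competitive guarantees transfer as well. Suppose a code in one of the two models has cost $\Delta\ge0$ against a collection $\mathcal A$. With $t_A$ the complexity of $A$ in that model, put
$$
w(\beta)=\sup_{A\in\mathcal A:\ \beta\in A}e^{-t_A-\Delta(t_A)},
$$
where an empty supremum is zero. The normalizing constant of $w$ is at most one in that model, and hence at most $e^{\kappa_0p}$ in the other. The complexities differ by at most $\kappa_0p$.

**Corollary 2** *Let $\mathcal A$ be any collection of nonempty compact sets. If a log-concave regression or its Gaussian model has a code with nondecreasing cost $\Delta(t)\ge0$ against $\mathcal A$, then the other has a code with cost $\Delta(t+\kappa_0p)+2\kappa_0p$.*

## VII. DISCUSSION

The results bear on three aspects of the comparison proposed in [15].

First, bounds on the coefficients are cheap to do without for reasons that need neither normality nor orthogonality. The chain rule for entropy takes the place of the factorization into independent coordinates. Log-concavity limits the resulting loss to one nat per nonzero coefficient. Theorem 2(c) shows that unimodality alone does not suffice.

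Second, Stine and Foster suspected that the maximum likelihood baseline explains why their ratio stays bounded as the dimension grows. Section V isolates its role. The baseline supplies the factor $\theta^p$ in (14), which offsets the exponential normalizing constant of Theorem 1(b). With uniform errors that factor is absent and the ratio is infinite, although Theorem 1 still holds.

Finally, several questions remain. The gap between $2$ and $2e$ in Theorems 1 and 2 is open. Condition (11) is sufficient for a uniformly bounded ratio, but we have not characterized the error laws that have one. The error density, including its scale, is assumed known throughout, and we make no claim that the codes can be computed efficiently.
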